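# Stochastic Multi-Armed Bandits with Shared Reward-Dependent Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

When delays in a stochastic bandit depend on the realized rewards, a learner may have to wait for all but an $O(\Delta)$ fraction of its feedback, where $\Delta$ is the gap between the arms. We ask whether this remains necessary when the delay depends on the reward through an unknown mechanism that is *the same for all arms*. For the standard reward models it does not. With Bernoulli rewards, we match the optimal regret for reward-independent delays up to constants. With Gaussian rewards, any $q$-quantile of the delay suffices, at the price of a factor $q^{-3}$ in the logarithmic term, and this exponent is tight.

Our main result is a rank-based algorithm for all instances in which the best arm dominates in the likelihood-ratio order. It needs no timestamps and knows neither the reward family nor the mechanism. Its regret is governed by a Hellinger distance between the *biased* reward distributions, and we prove a corresponding instance-by-instance lower bound for two arms. A variant retains the known worst-case guarantee when our assumptions fail.

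## 1 Introduction

In many applications of the Multi-Armed Bandit (MAB) problem, the time needed to observe an outcome depends on the outcome. A click is registered at once, while its absence takes time to establish. A severe side effect may be reported sooner than a mild one. The feedback available at any moment is then a biased sample of the rewards.

Lancewicki, Segal, Koren and Mansour (2021) quantified the cost of this bias. Let $d(q)$ be the $q$-quantile of the delay, and let $\mathcal R^{MAB}_T=\sum_{\Delta_i>0}\log(T)/\Delta_i$. For reward-independent delays they obtain regret $O(\mathcal R^{MAB}_T/q+d(q))$ for every $q$, so the median delay suffices. For reward-dependent delays they obtain $O(\mathcal R^{MAB}_T+\log(K)\,d(1-\Delta_{\min}/4))$, and show that a quantile this close to one is necessary. In particular, losing a small constant fraction of the feedback can force linear regret.

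Their lower bound gives different arms different biases. In the examples above, however, it is often plausible that the outcome determines the delay distribution, whichever action produced it. We call such delays *shared*, and ask:

> Is the extreme quantile the price of dependence on the reward, or the price of letting that dependence vary between arms?

Sharing does not remove the bias, and it does not make the means identifiable. If Bernoulli rewards equal to zero are never reported, then halving all means and doubling the reporting probability leaves the feedback unchanged. What sharing preserves is the opposite conditional distribution: given a report's reward, the arm that produced it is distributed as if nothing had been delayed. We use this to rank the arms without estimating their means.

### 1.1 Our contributions

**Binary rewards.** We obtain regret $O(\mathcal R^{MAB}_T/q+\bar\Delta\, d(q))$ for every $q$, where $\bar\Delta$ is the average gap (Theorem 1). This matches the known lower bound for reward-*independent* delays.

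**Ordered rewards.** Our main result, Theorem 2, applies whenever the best arm dominates the others in the likelihood-ratio order. This includes all natural one-parameter exponential families and all shifts of a log-concave noise distribution. One algorithm attains regret

$$O\Big(\min_d\Big\{\sum_{i\ne i^*}\frac{\Delta_i\log T}{J_i(d)}+\log(K)\,\Delta_{\max}\,d\Big\}\Big).$$

Here $J_i(d)$ is the squared Hellinger distance between the rewards of arms $i$ and $i^*$ that return within $d$ rounds, weighted by the probability of returning. The size of the bias does not appear.

**Lower bounds.** For two arms, $J$ gives the locally minimax number of mistakes, up to a constant factor with high probability and a factor $\log T$ in expectation (Theorem 3). For Gaussian rewards, the correct replacement for $1/q$ is $1/q^3$ (Theorem 4). Neither sharing nor the order assumption can be dropped (Proposition 1).

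**Robustness.** For rewards in $[0,1]$, one algorithm has the bound above, plus $O(\mathcal R^{MAB}_T)$, when our assumptions hold. It also has regret $O(\mathcal R^{MAB}_T+\log(K)\,d(1-\Delta_{\min}/4))$ on every instance (Theorem 5).

**Summary and comparison of bounds.** Table 1 summarizes the results. For example, take Bernoulli means in $[1/4,1/2]$. Let ones return immediately with probability $1/2$ and zeros with probability $1/4$, and let all other feedback be lost. The existing bounds for general reward-dependent delays are vacuous here, while ours is $O(\mathcal R^{MAB}_T)$.

*Table 1. Regret bounds, without constants and $\log K$ factors.*

| Rewards | Arbitrary reward-dependent delays | Shared delays (this paper) |
|---|---|---|
| Bernoulli | $\mathcal R^{MAB}_T+d(1-\Delta_{\min}/4)$ (Lancewicki et al., 2021) | $\min_q\{\mathcal R^{MAB}_T/q+\bar\Delta d(q)\}$ |
| Gaussian | Can be linear even if $d(1-\Delta/2)=0$ | $\min_q\{\mathcal R^{MAB}_T/q^3+\Delta_{\max}d(q)\}$ |
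| Ordered | As in the first row, for rewards in $[0,1]$ | $\min_d\{\sum_i\Delta_i\log(T)/J_i(d)+\Delta_{\max}d\}$ |

### 1.2 Related work

Joulani et al. (2013) showed that reward-independent delays have an additive cost. The quantile bounds and the reward-dependent model are due to Lancewicki et al. (2021). Han (2026) removes their dependence on the optimal arm's delay and gives gap-weighted refinements. Those guarantees require $\mathbb E[(1-r)\mathbf 1\{\text{delay}>d\}]<\Delta_i$ for each suboptimal arm, which we do not need. Schlisselberg et al. (2026) treat linear bandits.

Some particular shared mechanisms have been studied. With delayed conversions, only ones are reported (Vernade et al., 2017). Vernade et al. (2020) note that a common delay then multiplies all means by the same factor. Section 3 builds on this observation, without their timestamps or window parameter. It also uses the widened elimination rule of Schlisselberg et al. (2025b) to obtain the average gap. When the delay is the payoff (Tang et al., 2024; Schlisselberg et al., 2025a), the mechanism is deterministic and known. Mahrooghi et al. (2024) identify the means under outcome-dependent missingness using an auxiliary variable.

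Conditioning on the outcome to cancel selection is classical in case-control studies (Prentice and Pyke, 1979) and in missing-data analysis (Tang et al., 2003). Wu and Wager (2022) use a related partial likelihood for bandits with proportional hazards. The stability of the likelihood-ratio order under conditioning is also classical (Whitt, 1980). Isotonic inference under this order appears in Dykstra et al. (1995) and Westling et al. (2023). Geometric partitions for monotone functions go back to Birgé (1987), and statistics based on arrival windows appear in Pike-Burke et al. (2018) and Han (2026). To our knowledge, regret under a general unknown shared mechanism has not been studied.

## 2 Problem Setup and Background

We use the protocol of Lancewicki et al. (2021), but allow real-valued rewards. There are $K\ge2$ arms and $T\ge\max\{K,4\}$ rounds. Write $L=\log T$.

**Protocol.** In round $t$:

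1. The agent pulls an arm $a_t$.
2. A reward $r_t$ and a delay $d_t\in\{0,1,\dots\}\cup\{\infty\}$ are drawn afresh from that arm's joint distribution.
3. The agent receives the multiset of *reports* $\{(a_s,r_s):s+d_s=t\}$.

We call $a_s$ the *label* of the report. Reports reveal neither $s$ nor $d_s$.

Arm $i$ has reward distribution $P_i$, with mean $\mu_i$ and density $p_i$ relative to a common measure $\lambda$. The optimal arm $i^*$ is unique. Put $\Delta_i=\mu_{i^*}-\mu_i$ and $\bar\Delta=\frac1K\sum_i\Delta_i$. The smallest positive gap is $\Delta_{\min}$ and the largest is $\Delta_{\max}$. If $a_t$ is drawn from a distribution $\rho_t$ determined by the past, the regret is

$$\mathcal R_T=\mathbb E\sum_{t\le T}\Delta_{a_t}=\mathbb E\sum_i\Delta_iM_T(i),\qquad M_t(i)=\sum_{s\le t}\rho_s(i).$$

We call $M_t(i)$ the *exposure* of arm $i$. Let $q_i(d)$ be the probability that its delay is at most $d$. Set $d_i(q)=\min\{d:q_i(d)\ge q\}$, with $\min\emptyset=\infty$, and $d(q)=\max_i d_i(q)$.

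**Shared delays.** The delays are *shared* if the distribution $Q(\cdot\mid r)$ of the delay given the reward is the same for all arms. The mechanism $Q$ is unknown and otherwise arbitrary. Write $w_d(r)=Q(\{0,\dots,d\}\mid r)$.

**Ordered rewards.** An instance is *ordered* if, for every $i\ne i^*$, the function

$$f_i(r)=\frac{p_{i^*}(r)}{p_{i^*}(r)+p_i(r)}$$

is nondecreasing on the set where its denominator is positive. No relation between suboptimal arms is assumed.

**Information by age $d$.** Let $\bar P_i^d$ be the reward distribution of arm $i$ conditioned on delay at most $d$. With $H^2(P,P')=1-\int\sqrt{dP\,dP'}$, define

$$J_i(d)=\min\{q_i(d),q_{i^*}(d)\}\cdot H^2(\bar P^d_i,\bar P^d_{i^*}).$$

We set $J_i(d)=0$ if either probability vanishes.

Our algorithms are variants of Successive Elimination (SE; Even-Dar et al., 2006). Unless stated otherwise, a step that would eliminate every remaining arm is skipped. All hidden constants are absolute.

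## 3 Binary Rewards

We begin with rewards in $\{0,1\}$. Observed averages can be useless here: if zeros never return, all of them equal one. Algorithm 1 instead compares the numbers of reported ones, and separately the numbers of reported zeros.

**Algorithm 1: Count-SE.** Start with $S=[K]$. In each round:

1. Pull a uniformly random arm of $S$.
2. Let $X^b(i)$ be the number of reports $(i,b)$ received so far.
3. Remove each $i\in S$ for which some $j\in S$ satisfies
$$\sqrt{X^1(j)}-\sqrt{X^1(i)}>32\sqrt L\quad\text{or}\quad\sqrt{X^0(i)}-\sqrt{X^0(j)}>32\sqrt L.$$

**Theorem 1.** *For binary rewards and shared delays, let $d^{\rm fast}(q)=\min\{d:\max_b w_d(b)\ge q\}$. Count-SE satisfies*

$$\mathcal R_T=O\Big(\min_{q\in(0,1]}\Big\{\frac{\mathcal R^{MAB}_T}{q}+\bar\Delta\,d^{\rm fast}(q)\Big\}\Big).$$

The proof is in Appendix A. Only the faster outcome matters, and $d^{\rm fast}(q)\le\min_i d_i(q)$.

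The bound is tight. For gaps at most $1/4$, algorithms with regret at most $T^\alpha$, and large $T$, Lancewicki et al. (2021, Theorem 4) prove a lower bound of $\Omega((1-\alpha)\mathcal R^{MAB}_T/q+\bar\Delta\tilde d)$. Their instance has Bernoulli rewards and an independent delay that equals $\tilde d$ with probability $q$ and is otherwise infinite. Such a delay is shared.

## 4 Ordered Rewards

Count-SE uses the fact that a better arm produces more ones. For general rewards, we do not know whether a particular value is more or less likely under the better arm. We know only that the better arm's *share* of the reports should increase with the reward.

### 4.1 Rank-based Successive Elimination

We test this monotonicity on blocks of ranks that become finer toward both ends. For $n\ge2$, cut the list $1,\dots,n$ into two halves whose sizes differ by at most one. While the leftmost block has size $m\ge2$, split it into an outer block of size $\lceil m/2\rceil$ and an inner block of size $\lfloor m/2\rfloor$. Do the same at the right end. For $n=1$ use one block. Call the resulting blocks $B_1,B_2,\dots$, from left to right, and put

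$$\|v\|^2=\sum_b|B_b|v_b^2,\qquad \psi(x)=\arcsin\sqrt x.$$

**Procedure 2: Rank-Test$(i,j)$.**

1. Sort the given reports labeled $i$ or $j$ by increasing reward. Break ties by independent uniform tags, assigned once to each report.
2. Let $\hat v_b=\psi(\text{fraction of the reports in }B_b\text{ labeled }i)$.
3. Return $Z(i,j)=\min\{\|\hat v-z\|:z\text{ nondecreasing}\}$, or $0$ if there are no reports.

The last step is a weighted isotonic regression on $O(\log T)$ numbers.

**Algorithm 3: Rank-SE.** Start with $S=[K]$. In phase $\ell=1,2,\dots$:

1. For $|S|2^\ell$ rounds, pull a uniformly random arm of $S$.
2. Apply Rank-Test to the reports that *arrived* in these rounds, whenever they were generated.
3. Remove each $i\in S$ with $Z(i,j)>5\sqrt L$ for some $j\in S$.

For two arms, write $J$ for the information of the suboptimal arm, and let

$$\tau_x=\min_d\{d+x/J(d)\}.$$

**Theorem 2.** *On every ordered instance with shared delays, and for all integers $h_i\ge0$, Rank-SE satisfies*

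$$\mathcal R_T\le\sum_{i\ne i^*}\frac{10^4\,\Delta_i\log T}{J_i(h_i)}+8\log(K)\max_{i\ne i^*}\Delta_ih_i. \tag{1}$$

*If $K=2$, then with probability at least $1-T^{-3}$ it pulls the suboptimal arm $O(\tau_L)$ times.*

*Proof (sketch).* The algorithm never consults its realized actions except through the reports. Consequently, given all rewards and delays, the labels arriving in a phase are independent. Among reports from $i$ and $i^*$, one with reward $r$ has label $i^*$ with probability $f_i(r)$. This holds even for reports generated in earlier phases.

There are $O(L)$ blocks, so the noise in $\hat v$ has norm $O(\sqrt L)$, and $i^*$ survives. Monotonicity ensures that the blocks retain a constant fraction of the variance of $\psi(f_i)$. Once a phase lasts $2h_i$ rounds, the resulting signal has squared norm at least of order $2^\ell J_i(h_i)$, up to an additive $O(L)$. Arm $i$ is removed when this exceeds a multiple of $L$. Appendix B gives the full proof. ∎

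For the usual reward families, Theorem 2 gives quantile bounds. The algorithm is the same in every case.

**Corollary 1.** *Under shared delays, Rank-SE has regret $O(A_q+\log(K)\Delta_{\max}d(q))$ for every $q\in(0,1]$, where:*

*(a) $A_q=\mathcal R^{MAB}_T/q^3$ for unit-variance Gaussian rewards with gaps at most one;*

*(b) $A_q=\mathcal R^{MAB}_T\log(e/q)/q$ if, in addition to (a), each $w_d$ is monotone in the reward;*

*(c) $A_q=\sum_{i\ne i^*}\dfrac{\Delta_iL}{(q-\kappa)\min\{1,(\theta_{i^*}-\theta_i)^2\}}$ for an integer-valued exponential family $p_i(r)\propto e^{\theta_ir}$ whose atoms have mass at most $\kappa<q$.*

Case (b) covers mechanisms under which good news consistently arrives sooner, or consistently later.

### 4.2 Lower Bounds

The following bounds hold even for agents that observe timestamps. The first concerns each instance separately.

**Theorem 3.** *Let $I$ be a two-armed ordered instance with shared delays and gap $\Delta$. Let $x>0$, and let $t$ be an integer with*

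$$2x\le t\le\min\{T,(\tau_x(I)-1)/2\}.$$

*There is an ordered instance $I'$ with shared delays, gap at least $\Delta$, and $\tau_x(I')\le\tau_x(I)$, such that the following holds. On at least one of $I$ and $I'$, any given algorithm pulls the suboptimal arm at least $t/2$ times with probability at least $e^{-5x}/4$.*

Suppose $\tau_L(I)$ exceeds a sufficiently large constant multiple of $L$, and take $x=L/5$. Every algorithm then makes $\Omega(\min\{T,\tau_L(I)\})$ mistakes on one of the two instances with probability at least $1/(4T)$. On each of them, Rank-SE makes $O(\tau_L(I))$ mistakes with probability at least $1-T^{-3}$.

Taking $x=1$ gives expected regret $\Omega(\Delta\min\{T,\tau_1\})$ whenever $\tau_1\ge5$. Since $\tau_L\le L\tau_1$, the expected number of mistakes is optimal up to a factor $O(\log T)$.

The instance $I'$ introduces two new extreme reward values. An agent that knows the extreme values in advance can sometimes do better, as Count-SE does. The next bound holds even when the reward family and the mechanism are both known.

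**Theorem 4.** *Fix $q\in(0,1/4]$, $\tilde d\le T$, $\alpha<1$, and $K-1$ gaps in $(0,1]$, with $T^{1-\alpha}\ge64/\Delta_{\min}^2$. Consider unit-variance Gaussian arms with means in $[-1,1]$. Let the delay be $\tilde d$ if $|r|\le4q$ and infinite otherwise. Then $d(q)=\tilde d$. Any algorithm with regret at most $T^\alpha$ on all these instances has, on one with the prescribed gaps,*

$$\mathcal R_T\ge\frac{1-\alpha}{140\,q^3}\,\mathcal R^{MAB}_T+\frac12\bar\Delta\,\tilde d.$$

One factor of $q$ comes from the lost reports. The other two arise because the surviving rewards lie in an interval of width $O(q)$, on which the likelihood ratio is almost constant.

Finally, we show the limits of the assumptions.

**Proposition 1.** *Let $K=2$ and $\Delta\in(0,1/2]$.*

*(a) Without sharing, every algorithm has regret at least $\Delta T/2$ on some unit-variance Gaussian instance with gap $\Delta$ and $d(1-\Delta/2)=0$.*

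*(b) Every algorithm has regret at least $\Delta T/2$ on some ordered instance with shared delays, rewards in $\{0,\frac12,1\}$, gap $\Delta$, and $d(1-\Delta)=0$.*

*(c) Let $(P_1,P_2)$ be any finitely supported pair with $\mu_1>\mu_2$ that is not ordered. Under some shared mechanism, its feedback is identical in distribution to that of an ordered instance with shared delays in which arm 2 is optimal. Both instances have $J(0)>0$.*

By (b), Theorem 1 does not extend to three reward values. By (c), the class in Theorem 2 cannot be enlarged by even one finitely supported pair. Appendix C contains the proofs.

## 5 Robustness to Arbitrary Delays

Rank-SE can discard the best arm if its assumptions fail. For rewards in $[0,1]$, we protect it using optimistic and pessimistic estimates in the manner of Lancewicki et al. (2021).

Let $X_t^+(i)$ and $X_t^-(i)$ be the sums of $r$ and of $1-r$ over arm $i$'s reports received by the end of round $t$. Define

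$$LCB_t(i)=\frac{X_t^+(i)}{M_t(i)}-15\sqrt{\frac{L}{M_t(i)}},\qquad UCB_t(i)=1-\frac{X_t^-(i)}{M_t(i)}+15\sqrt{\frac{L}{M_t(i)}}.$$

Clip both to $[0,1]$, and use the interval $[0,1]$ if $M_t(i)<L$. We divide by exposures because realized pull counts contain information about pending labels, which would invalidate the analysis of Rank-Test.

**Algorithm 4: Safe Rank-SE.** Start with $S=C=[K]$, $\gamma=1$ and $\ell=1$. Repeat:

1. Pull each $i\in C\setminus S$ until its exposure is at least $10^6L/\gamma^2$.
2. For $|S|2^\ell$ rounds, pull a uniformly random arm of $S$.
3. Unless rank tests are disabled, update $S$ as in Rank-SE, using the reports that arrived during step 2.
4. Remove from $C$ every $i$ with $UCB(i)<\max_{j\in C}LCB(j)$. Set $S\gets S\cap C$ and $\gamma\gets\max_C UCB-\min_C LCB$.
5. If $S$ is now empty, set $S\gets C$ and $\ell\gets1$, and disable rank tests permanently. Otherwise increase $\ell$ by one.

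**Theorem 5.** *On every instance with rewards in $[0,1]$ and arbitrary reward-dependent delays, Algorithm 4 satisfies*

$$\mathcal R_T=O\big(\mathcal R^{MAB}_T+\log(K)\,d(1-\Delta_{\min}/4)\big).$$

*If the instance is ordered and its delays are shared, the regret is also at most the right-hand side of (1) plus $O(\mathcal R^{MAB}_T)$.*

An arm rejected by Rank-Test remains in $C$, but is sampled only to the precision $\gamma$ that the intervals currently support. Since $\gamma\ge\Delta_i$, these extra pulls cost $O(L/\Delta_i)$ even if the intervals never become narrow. The proof is in Appendix D.

## 6 Discussion

For Bernoulli and Gaussian rewards, the extreme quantile is caused by differences between the arms' delay mechanisms. Under a shared mechanism the median suffices. For ordered rewards in general, the relevant quantity is how distinguishable the returned rewards are, however biased they may be.

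Several gaps remain. The instance-by-instance lower bound covers two arms and leaves a factor $\log T$ in expectation. We do not know whether the $\log K$ in (1) is necessary. The fallback in Theorem 5 uses one quantile level for all arms and does not reproduce the refinements of Han (2026). It would also be useful to understand mechanisms that are only approximately shared.

## Appendix A: Binary Rewards

We first record a standard concentration bound. We always apply it in the filtration that reveals $(a_s,r_s,d_s)$ and the report's tag in round $s$, regardless of when the agent sees them.

**Lemma 1.** *Let $Y_1,\dots,Y_T\in[0,1]$ be adapted to $(\mathcal F_s)$. Put $X=\sum_sY_s$ and $\Lambda=\sum_s\mathbb E[Y_s\mid\mathcal F_{s-1}]$. With probability at least $1-2T^{-8}$,*

$$|X-\Lambda|\le6\sqrt{\Lambda L}+9L\qquad\text{and}\qquad|\sqrt X-\sqrt\Lambda|\le8\sqrt L.$$

*Proof.* For $\eta\in(0,1]$, the inequality $e^z\le1+z+z^2$ on $[-1,1]$ gives $\mathbb E\exp(\pm\eta(X-\Lambda)-\eta^2\Lambda)\le1$. Put $x=9L$. By Markov's inequality and a union bound over $\eta=1/k$,

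$$|X-\Lambda|\le\Lambda/k+kx\quad\text{for all }k\in[T],$$

except with probability $2Te^{-x}$. Taking $k=\max\{1,\lceil\sqrt{\Lambda/x}\rceil\}$ proves the first claim. That claim implies

$$(\sqrt\Lambda-\sqrt x)^2-2x\le X\le(\sqrt\Lambda+\sqrt x)^2.$$

Hence $|\sqrt X-\sqrt\Lambda|\le(1+\sqrt2)\sqrt x\le8\sqrt L$. ∎

### A.1 Proof of Theorem 1

Let $S_t$ be the active set in round $t$. Apply Lemma 1 to all the counts

$$X^b_t(i)=\sum_{s\le t}\mathbf 1\{a_s=i,\ r_s=b,\ d_s\le t-s\}.$$

The total failure probability is at most $4T^{-6}$, which contributes at most one to the regret. Assume no failure occurs.

For $i\in S_t$, sharing implies that the corresponding $\Lambda$ equals $\kappa_t^bP_i(b)$, where

$$\kappa_t^b=\sum_{s\le t}\frac{w_{t-s}(b)}{|S_s|}$$

does not depend on $i$. For $0\le x\le\mu_{i^*}$, define

$$\chi_1(x)=\sqrt{\mu_{i^*}}-\sqrt{\mu_{i^*}-x},\qquad \chi_0(x)=\sqrt{1-\mu_{i^*}+x}-\sqrt{1-\mu_{i^*}}.$$

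Rationalizing shows that $\chi_b(x)\ge x/2$ and that $\chi_b(x)/\sqrt x$ is nondecreasing.

The statistic testing $i$ against $j$ with outcome $b$ is within $16\sqrt L$ of $\sqrt{\kappa_t^b}\,(\chi_b(\Delta_i)-\chi_b(\Delta_j))$. Therefore:

- The optimal arm is never removed.
- If $i$ is removed in round $t$, then $\sqrt{\kappa^b_t}\,\chi_b(\Delta_i)>16\sqrt L$ for some $b$.
- If $k$ survives round $t$, then $\sqrt{\kappa^b_t}\,\chi_b(\Delta_k)\le48\sqrt L$ for both $b$.

The last two statements give $\chi_b(\Delta_k)<3\chi_b(\Delta_i)$ for some $b$. Thus

$$\Delta_k\le9\Delta_i\quad\text{whenever $k$ is active and $i$ has been removed}. \tag{2}$$

Fix $q$ with $d=d^{\rm fast}(q)<\infty$, and choose $b$ with $w_d(b)\ge q$. Put $N_t=\sum_{s\le t}1/|S_s|$. Since $\kappa_t^b\ge qN_{t-d}$, a suboptimal arm $k$ that survives round $t$ satisfies $N_{t-d}\le96^2L/(q\Delta_k^2)$.

For $g\ge0$, let $G_g=\{i:2^{-g-1}<\Delta_i\le2^{-g}\}$. Let $t_g$ be the first round with $N_t\ge96^2\,4^{g+1}L/q$, or $T$ if there is none. No arm of $G_g$ is active after round $t_g+d$. Through round $t_g$, each $i\in G_g$ contributes at most $\Delta_iN_{t_g}=O(L/(q\Delta_i))$.

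It remains to count at most $d$ further rounds for each group.

- If $|S_t|\ge K/2$, the group contributes at most $\frac2K\sum_{i\in G_g}\Delta_i$ in round $t$.
- Otherwise, some removed arm has gap at most $2\bar\Delta$. By (2), all active gaps are at most $18\bar\Delta$. The group then contributes at most $2^{-g}\mathbf 1\{2^{-g}\le36\bar\Delta\}$.

Summing over the groups, these rounds cost at most $74\bar\Delta d$. ∎

## Appendix B: Ordered Rewards

Fix $i\ne i^*$. Let $S_\ell$ be the active set in phase $\ell$. Call the phase *relevant* if it is completed and $i,i^*\in S_\ell$. In such a phase, let $r_{(1)}\le\dots\le r_{(n)}$ be the rewards sorted by Rank-Test for this pair. Let $y_k$ indicate that the $k$th report has label $i^*$.

**Lemma 2 (independent labels).** *Fix $\ell$ and $t_0<t_1\le T$. Let $E$ be the event that phase $\ell$ is relevant and occupies rounds $t_0+1,\dots,t_1$. There is a $\sigma$-field that determines $E$ and the sorted rewards, given which, on $E$, the $y_k$ are independent Bernoulli variables with means $f_i(r_{(k)})$.*

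*Proof.* We may attach the tags to the rounds in advance and condition on them. The joint density of $(a_s,r_s,d_s)_{s\le t_1}$ is then

$$\prod_{s\le t_1}\rho_s(a_s)\,p_{a_s}(r_s)\,Q(\{d_s\}\mid r_s). \tag{3}$$

Condition further on all $(r_s,d_s)_{s\le t_1}$, on the set

$$A=\{s:t_0<s+d_s\le t_1,\ a_s\in\{i,i^*\}\},$$

and on the actions $a_s$ for $s\le t_1$ outside $A$. This determines the sorted order of $A$ and every report delivered by round $t_0$. The algorithm's decisions depend only on reports, and none is revised during a phase. So the conditioning determines $E$ and, on $E$, every $\rho_s$ with $s\le t_1$.

Both arms have been active throughout, so $\rho_s(i)=\rho_s(i^*)$. The factor involving $Q$ does not depend on the action. As a function of $(a_s)_{s\in A}\in\{i,i^*\}^A$, the density (3) is therefore proportional to $\prod_{s\in A}p_{a_s}(r_s)$. This is the claimed product distribution. ∎

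We need three properties of the blocks.

- The first and last blocks are singletons, by construction.
- For $n\ge2$ there are at most $2\lceil\log_2n\rceil$ blocks, since a half of size $m$ produces $\lceil\log_2m\rceil+1$ of them.
- Adjacent sizes differ by a factor of at most three. Indeed, if $m'=\lceil m/2\rceil\ge2$, then $\lfloor m'/2\rfloor\le\lfloor m/2\rfloor\le3\lfloor m'/2\rfloor$. The last split on each side gives two singletons, and the two central sizes differ by at most one.

Let $\hat y_b$ and $\bar f_b$ be the averages of $y_k$ and $f_i(r_{(k)})$ over $B_b$. Put $\hat v_b=\psi(\hat y_b)$ and $v_b=\psi(\bar f_b)$.

**Lemma 3 (noise).** *The probability that phase $\ell$ is relevant and $\|\hat v-v\|>5\sqrt L$ is at most $T^{-7}$.*

*Proof.* Condition as in Lemma 2. Let $\mathrm{kl}$ denote Bernoulli relative entropy. Jensen's inequality and the bound $\cos z\le e^{-z^2/2}$ for $|z|\le\pi/2$ give

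$$\mathrm{kl}(x,y)\ge-2\log\big(\sqrt{xy}+\sqrt{(1-x)(1-y)}\big)=-2\log\cos(\psi(x)-\psi(y))\ge(\psi(x)-\psi(y))^2.$$

The Chernoff bound for independent, not necessarily identically distributed variables (Hoeffding, 1963, Theorem 1) gives $\Pr[\,|B_b|\,\mathrm{kl}(\hat y_b,\bar f_b)>x]\le2e^{-x}$. Hence the independent variables $V_b=|B_b|(\hat v_b-v_b)^2$ satisfy

$$\mathbb Ee^{V_b/2}\le1+\int_0^\infty e^{-x/2}dx=3.$$

Since $3^{2\log_2T+2}\le T^5$ for $T\ge4$, Markov's inequality gives $\Pr[\sum_bV_b>25L]\le T^{5-12.5}\le T^{-7}$. The events $E$ for different $(t_0,t_1)$ are disjoint, so the claim follows. ∎

**Lemma 4 (the blocks retain the signal).** *Let $u_1\le\dots\le u_n$, and let each $v_b$ lie between the smallest and largest $u_k$ in $B_b$. For every nonincreasing $z$,*

$$\|v-z\|^2\ge\frac16\min_c\sum_k(u_k-c)^2.$$

*Proof.* Let $c$ be the weighted mean of $v$. The vector $v$ is nondecreasing, so Chebyshev's sum inequality gives $\sum_b|B_b|(v_b-c)(z_b-c)\le0$. Thus $\|v-z\|^2\ge\|v-c\|^2$.

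In an end block, $u_k=v_b$. In an interior block, $v_{b-1}\le u_k\le v_{b+1}$, so

$$(u_k-c)^2\le(v_{b-1}-c)^2+(v_{b+1}-c)^2.$$

Sum over $k$. Adjacent sizes differ by a factor of at most three, so each $(v_b-c)^2$ is counted at most $6|B_b|$ times. ∎

**Lemma 5 (signal).** *Fix an integer $h\ge0$, and put $u_k=\psi(f_i(r_{(k)}))$. Except with probability $4T^{-7}$, if phase $\ell$ is relevant and has length at least $2h$, then*

$$\min_c\Big(\sum_k(u_k-c)^2\Big)^{1/2}\ge\sqrt{2^{\ell-1}J_i(h)}-9\sqrt L.$$

*Proof.* Fix $c\in[0,\pi/2]$. If $i,i^*\in S_\ell$ and round $s$ lies in the first half of the phase, set

$$Y_s=\sin^2\big(\psi(f_i(r_s))-c\big)\,\mathbf 1\{a_s\in\{i,i^*\},\ d_s\le h\}.$$

Otherwise set $Y_s=0$. Which case applies is known before round $s$. In a relevant phase of length at least $2h$, every report counted here arrives within the phase. Hence $\sum_sY_s\le\sum_k(u_k-c)^2$.

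Abbreviate $q_*=q_{i^*}(h)$, $q_i=q_i(h)$ and $H^2=H^2(\bar P_i^h,\bar P_{i^*}^h)$. We may assume $J_i(h)>0$. The sum $\Lambda$ of the conditional means satisfies

$$
\begin{aligned}
2^{1-\ell}\Lambda&=\int\big(\cos c\,\sqrt{p_{i^*}}-\sin c\,\sqrt{p_i}\big)^2w_h\,d\lambda\\
&=q_*\cos^2c+q_i\sin^2c-2\sqrt{q_*q_i}\,\sin c\cos c\,(1-H^2)\\
&\ge(q_*\cos^2c+q_i\sin^2c)H^2\ \ge\ J_i(h).
\end{aligned}
$$

Apply Lemma 1 to each of the at most $2T$ multiples of $1/T$ in $[0,\pi/2]$. A minimizing $c$ lies in this interval. Rounding it to the grid changes the norm by at most $\sqrt n/T\le\sqrt L$. ∎

### B.1 Proof of Theorem 2

Apply Lemmas 3 and 5, with $h=h_i$, to every suboptimal arm and every phase. The total failure probability is at most $5T^{-5}\le T^{-3}$. Assume no failure occurs.

In a relevant phase $v$ is nondecreasing, so $Z(i^*,i)\le\|\hat v-v\|\le5\sqrt L$. By induction, $i^*$ is never removed.

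Since $\psi(1-x)=\pi/2-\psi(x)$, the statistic $Z(i,i^*)$ is the distance from $\hat v$ to the *nonincreasing* vectors. If $|S_\ell|2^\ell\ge2h_i$, Lemmas 3–5 give

$$Z(i,i^*)\ge\frac{\sqrt{2^{\ell-1}J_i(h_i)}-9\sqrt L}{\sqrt6}-5\sqrt L.$$

This exceeds $5\sqrt L$ once $2^\ell\ge2400L/J_i(h_i)$.

Let $\ell_i$ be the last phase that starts with $i$ active. If $\ell_i\ge2$, one of these two conditions failed in phase $\ell_i-1$. Therefore

$$M_T(i)\le2^{\ell_i+1}\le\frac{9600L}{J_i(h_i)}+\frac{8h_i}{|S_{\ell_i}|}. \tag{4}$$

The same bound holds if $\ell_i=1$, because $J_i\le1$. Listing the suboptimal arms by decreasing $\ell_i$ gives

$$\sum_{i\ne i^*}\frac1{|S_{\ell_i}|}\le\frac12+\dots+\frac1K\le\log K.$$

Multiply (4) by $\Delta_i$ and sum. The failure event adds at most $T^{-2}\Delta_{\max}$, which proves (1).

For $K=2$, phase $\ell_i$ ends by round $2^{\ell_i+2}$. Choosing $h_i$ to attain $\tau_L$ in (4) proves the last claim. ∎

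### B.2 Proof of Corollary 1

All three cases are exponential families $p_i(r)\propto e^{\theta_ir}$, so they are ordered. Put $d=d(q)$ and $\eta=\theta_{i^*}-\theta_i>0$. Let $k\in\{i,i^*\}$ have the smaller reporting probability $q_k=q_k(d)\ge q$.

The density ratio of the two conditional reward distributions is $e^{\pm\eta(r-r_0)}$ for some $r_0$. For every $\varepsilon>0$,

$$J_i(d)=\frac12\int\big(1-e^{\pm\eta(r-r_0)/2}\big)^2w_d\,dP_k\ge\frac12\big(1-e^{-\eta\varepsilon/2}\big)^2\int_{|r-r_0|\ge\varepsilon}w_d\,dP_k. \tag{5}$$

(a) Here $\eta=\Delta_i$, and the standard Gaussian density $\phi$ is at most $0.4$. With $\varepsilon=q/2$, the last integral is at least $0.6q$. Thus $J_i(d)=\Omega(q^3\Delta_i^2)$.

(b) By reflection, assume $w_d$ is nondecreasing. Put $A=1+\sqrt{2\log(1/q)}$ and $y=r-\mu_k$. We claim that $w_d(r)\phi(y)\le Aq_k$.

If $|y|>A-1$, this follows from $\phi(y)\le q$. Otherwise, let $\Phi$ be the Gaussian distribution function. The claim follows from $q_k\ge w_d(r)(1-\Phi(y))$ and the Mills-ratio bound $\phi(y)\le(1+|y|)(1-\Phi(y))$.

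With $\varepsilon=1/(4A)$, the last integral in (5) is at least $q_k/2$. Thus $J_i(d)=\Omega(q\Delta_i^2/A^2)$.

(c) Take $\varepsilon=1/2$. The excluded open interval contains at most one integer, so $J_i(d)=\Omega((q-\kappa)\min\{1,\eta^2\})$.

In each case, apply (1) with $h_i=d$. ∎

## Appendix C: Lower Bounds

### C.1 Proof of Theorem 3

Let arm 1 be optimal in $I$. Write $q_a=q_a(t)$, $\bar P_a=\bar P_a^t$ and $\varepsilon=x/t\le1/2$. Since $t+x/J(t)\ge\tau_x(I)>2t$, we have $J(t)<\varepsilon$.

**The second instance.** Let $k$ be an arm with the larger $q_a$. Then $q_aH^2(\bar P_a,\bar P_k)<\varepsilon$ for both arms, where a term with $q_a=0$ is zero. Conditioning $\bar P_k$ on a sufficiently large bounded interval gives a distribution $R$ with

$$q_aH^2(\bar P_a,R)\le\varepsilon,\qquad a=1,2.$$

If both $q_a$ vanish, take any point mass for $R$. Put $q_a'=(1-\varepsilon)q_a$, and define

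$$P_1'=q_1'R+(1-q_1')\delta_{-z},\qquad P_2'=q_2'R+(1-q_2')\delta_z.$$

Choose $z$ so large that $R$ is supported in $(-z,z)$ and $\mu_2'-\mu_1'\ge\Delta$. This is possible because $1-q_a'\ge\varepsilon$.

Give the rewards $\pm z$ delay $t+1$. For any other reward, use $Q(\cdot\mid r)$ conditioned on delay at most $t$, which is defined almost surely. These delays are shared. Arm 2's share of the density is zero at $-z$, constant in the middle, and one at $z$, so $I'$ is ordered.

All reports in $I'$ arrive by age $t+1$. Hence $J'(t+1)=1-\sqrt{q_1'q_2'}\ge\varepsilon$, and

$$\tau_x(I')\le t+1+x/\varepsilon=2t+1\le\tau_x(I).$$

**Indistinguishability.** After each pull, immediately give the agent $(r_s,d_s)$ if $d_s\le t$, and a blank symbol otherwise. This determines all feedback in the first $t$ rounds, including timestamps. For arm $a$, the affinity $\int\sqrt{dP\,dP'}$ between the two distributions of this observation is

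$$\sqrt{(1-q_a)(1-q_a')}+\sqrt{q_aq_a'}\,\big(1-H^2(\bar P_a,R)\big)\ge\sqrt{1-\varepsilon}\,\big(1-q_aH^2(\bar P_a,R)\big)\ge(1-\varepsilon)^{3/2}.$$

The agent uses the same decision rule in both instances. Integrating out rounds from last to first shows that the two $t$-round histories have affinity at least $(1-\varepsilon)^{3t/2}$.

By Cauchy–Schwarz, $\int\min\{dP,dP'\}\ge\frac12(\int\sqrt{dP\,dP'})^2$. Let $E$ be the event that arm 2 is pulled at least $t/2$ times in these rounds. Using $1-\varepsilon\ge4^{-\varepsilon}$,

$$\Pr_I[E]+\Pr_{I'}[E^c]\ge\tfrac12(1-\varepsilon)^{3t}\ge\tfrac12\,4^{-3x}\ge\tfrac12e^{-5x}.$$

One of the two probabilities is at least $e^{-5x}/4$. ∎

### C.2 Proof of Theorem 4

Put $a=4q\le1$. For $|\mu|\le1$, the reporting probability is

$$e^{-\mu^2/2}\int_{-a}^a\phi(r)\cosh(\mu r)\,dr\ge2a\,\phi(1)e^{-1/2}\ge q.$$

Thus $d(q)=\tilde d$.

Assign the means $-\Delta_i$, including zero, to the arms in a uniformly random order. The first $\tilde d$ actions precede all feedback, so some assignment $I$ has regret at least $\bar\Delta\tilde d$.

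For $i\ne i^*$, obtain $I_i$ from $I$ by changing arm $i$'s mean to $+\Delta_i$. By symmetry, its reporting probability is unchanged. The relative entropy between its two censored observations is therefore

$$\int_{-a}^a(-2\Delta_ir)\,\phi(r+\Delta_i)\,dr=2\Delta_i\int_0^ar\,\phi(r-\Delta_i)\big(1-e^{-2r\Delta_i}\big)dr\le\tfrac43\phi(0)\Delta_i^2a^3\le35q^3\Delta_i^2.$$

Revealing these observations immediately can only help the agent. Let $m_i$ be the number of pulls of arm $i$. By the chain rule, the relative entropy between the two histories is at most $35q^3\Delta_i^2\,\mathbb E_Im_i$.

The Bretagnolle–Huber inequality states that $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ (Lattimore and Szepesvári, 2020, Theorem 14.2). In $I_i$ every other arm has gap at least $\Delta_i$, so

$$\tfrac12e^{-35q^3\Delta_i^2\mathbb E_Im_i}\le\Pr_I[m_i\ge T/2]+\Pr_{I_i}[m_i<T/2]\le\frac{4T^{\alpha-1}}{\Delta_i}.$$

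The assumption on $T$ gives $\mathbb E_Im_i\ge(1-\alpha)L/(70q^3\Delta_i^2)$. Multiply by $\Delta_i$, sum over the arms, and average with the bound $\bar\Delta\tilde d$. ∎

### C.3 Proof of Proposition 1

(a) We adapt the idea of Lancewicki et al. (2021, Theorem 6). Take Gaussians with means $0$ and $\Delta$. Report arm $i$'s reward $r$ immediately with probability $\min\{p_1(r),p_2(r)\}/p_i(r)$, and never otherwise. The lost mass is their total variation distance, which is at most $0.4\Delta$. The two arms produce identical feedback, so one of their two labelings gives regret at least $\Delta T/2$.

(b) Take $P_1=(1-\Delta)\delta_{1/2}+\Delta\delta_1$ and $P_2=(1-\Delta)\delta_{1/2}+\Delta\delta_0$. Report $1/2$ immediately and nothing else. This instance is ordered, and the arms again produce identical feedback.

(c) Since the pair is not ordered, there are $x<y$ with $p_1(y)p_2(x)<p_1(x)p_2(y)$. Report these two values immediately and nothing else. Both arms report with positive probability and their conditional distributions differ, so $J(0)>0$.

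Keep the masses at $x$ and $y$. Move arm 1's remaining mass to $x-1$ and arm 2's to $y+1$. The feedback is unchanged. Arm 2's share of the density is now nondecreasing. Likelihood-ratio dominance implies stochastic dominance, and the distributions differ, so arm 2 has the strictly larger mean. ∎

## Appendix D: Proof of Theorem 5

**The intervals.** Apply Lemma 1 to every $X_t^\pm(i)$. The failure probability is at most $4T^{-6}$; assume no failure occurs. The corresponding sums of conditional means satisfy

$$\Lambda^+\le\mu_iM_t(i),\qquad\Lambda^-\le(1-\mu_i)M_t(i),\qquad\Lambda^++\Lambda^-=\sum_{s\le t}\rho_s(i)\,q_i(t-s).$$

When $M_t(i)\ge L$, both deviations are at most $15\sqrt{M_t(i)L}$. Every interval therefore contains its arm's mean. Consequently $i^*$ stays in $C$, and $\Delta_i\le\gamma$ for all $i\in C$.

Step 1 thus pulls a suboptimal arm at most $10^6L/\Delta_i^2+1$ times in total. Its overall cost is $O(\mathcal R^{MAB}_T)$.

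**Ordered rewards and shared delays.** Exposures, intervals and all decisions are functions of past reports and their tags. Before rank tests are disabled, any two arms of $S$ have had equal sampling probabilities in every round. Lemmas 2–5 therefore apply, with the rounds of step 2 as the phases.

On their good event $i^*$ never leaves $S$, so rank tests are never disabled. The proof of Theorem 2 bounds the cost of step 2 by the right-hand side of (1). This proves the second claim.

**Arbitrary instances.** Let $D=d(1-\Delta_{\min}/4)$, which we may assume finite. The formula for $\Lambda^++\Lambda^-$ gives

$$UCB_t(i)-LCB_t(i)\le\frac{\Delta_{\min}}4+\frac{M_t(i)-M_{t-D}(i)}{M_t(i)}+60\sqrt{\frac L{M_t(i)}}. \tag{6}$$

This also holds trivially when $M_t(i)<L$.

After a restart in step 5, $S=C$ permanently. There are therefore at most two stages, one before the restart and one after. Fix a stage. Let $S_\ell$ be the set sampled in its $\ell$th phase, let $\gamma_\ell$ be the value of $\gamma$ after that phase, and put

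$$e_\ell=\frac D{|S_\ell|2^\ell}+60\sqrt{\frac L{2^\ell}}.$$

We claim that, for $\ell\ge2$,

$$\gamma_\ell\le\frac{\Delta_{\min}}2+2e_\ell+\frac{\gamma_{\ell-1}}8. \tag{7}$$

If $|S_\ell|2^\ell<D$, this follows from $\gamma_\ell\le1$. Otherwise the last $D$ rounds all belong to step 2, and we apply (6).

- An arm of $S_\ell$ has exposure at least $2^\ell$, of which $D/|S_\ell|$ comes from these rounds. Its interval has width at most $\Delta_{\min}/4+e_\ell$.
- An arm of $C\setminus S_\ell$ has no exposure in these rounds. By step 1, its width is at most $\Delta_{\min}/4+\gamma_{\ell-1}/16$.

The intervals surviving step 4 intersect pairwise, so $\gamma_\ell$ is at most twice their largest width. This proves (7).

Within a stage the sets $S_\ell$ shrink, so $e_{\ell-1}\le2e_\ell$. Also $e_1\ge1$. Induction on (7) yields

$$\gamma_\ell\le\tfrac47\Delta_{\min}+3e_\ell.$$

A suboptimal arm $i\in S_{\ell+1}$ has $\Delta_i\le\gamma_\ell$, and hence $\Delta_i\le7e_\ell$. Considering which term of $e_\ell$ is larger gives

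$$2^\ell\Delta_i\le\frac{14D}{|S_\ell|}+\frac{840^2L}{\Delta_i}.$$

Let $\ell_i$ be the last phase of the stage that starts with $i\in S$. Apply this inequality with $\ell=\ell_i-1$; the case $\ell_i=1$ is immediate. The cost of arm $i$ in step 2 during the stage is at most

$$2^{\ell_i+1}\Delta_i=O\Big(\frac L{\Delta_i}+\frac D{|S_{\ell_i}|}\Big).$$

Finally, $\sum_i1/|S_{\ell_i}|\le1+\log K$. Summing over the arms and the two stages proves the first claim. ∎
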